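\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\setlist{itemsep=0pt}

\title{Bandwidth Optimal Pipeline Schedules on Eulerian Topologies,\\ One Node at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Zhao and Krishnamurthy~\cite{zk}. It concerns networks with integer link bandwidths in which every node has equal ingress and egress bandwidth. On such a network, pipeline schedules for allgather and reduce-scatter meet the cut lower bound with switches that only forward, and they can be generated in strongly polynomial time. Earlier proofs remove the switches by edge splitting and then apply Edmonds' tree packing theorem. Ours needs neither result and uses only textbook facts about maximum flows. It inserts the compute nodes one at a time, in any order, and diverts existing routes through each new node.
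\end{abstract}

\section{Introduction}

This section recalls the model of~\cite{zk} and the theorem to be proved. The lower bound is in \S\ref{sec:bound}, the schedules are defined in \S\ref{sec:schedule}, and the theorem is stated in \S\ref{sec:main}.

\subsection{Cut Lower Bound}\label{sec:bound}

A topology is a digraph $G=(V_s\cup V_c,E)$ with \textit{switches} $V_s$, \textit{compute nodes} $V_c$, and a bandwidth $b_e$ on each link $e$. Parallel links are merged and loops are ignored. Put $V=V_s\cup V_c$ and $N=|V_c|$, and let $B^+(S)$ be the bandwidth leaving a set $S\subseteq V$. The topology is \textit{Eulerian} if ingress and egress bandwidth agree at every node.

In allgather, each compute node has a shard of size $M/N$ that all the others must receive. If $S$ misses a compute node, then all the shards that start in $S$ must leave it. The bandwidth runtime $T_B$ therefore satisfies
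\begin{equation}\label{eq:bound}
    T_B\geq\frac{M}{Nx^*},\qquad\text{where}\quad x^*=\min\left\{\frac{B^+(S)}{|S\cap V_c|}\ :\ S\subseteq V,\ 0<|S\cap V_c|<N\right\}.
\end{equation}

\subsection{Routed Trees}\label{sec:schedule}

A \textit{routed tree} is an out-tree with vertex set $V_c$, together with a $u$-$t$ path in $G$ for each tree edge $(u,t)$. The inner nodes of these paths must be switches, so data is copied only at compute nodes. Given $k$ routed trees rooted at each compute node, a \textit{pipeline schedule} streams a $1/k$ fraction of the root's shard down each tree. If link $e$ carries $m_e$ data in total, the bandwidth runtime of the schedule is $\max_e m_e/b_e$.

\subsection{Main Theorem}\label{sec:main}

\begin{restatable}[Zhao and Krishnamurthy]{theorem}{thmmain}\label{thm:main}
Let $G$ be Eulerian, with positive integer bandwidths and $N\geq2$ compute nodes that can all reach one another. Let $k$ be a positive integer such that every $kb_e/x^*$ is an integer. Then there is an allgather pipeline schedule with $k$ routed trees per compute node and bandwidth runtime $M/(Nx^*)$. The value $x^*$, one such $k$, and the schedule for any such $k$ can be computed in strongly polynomial time, with identical trees represented by multiplicities.
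\end{restatable}

The number of trees per node in~\cite{zk} is the least such $k$. Reduce-scatter follows by reversal (Appendix~\ref{sec:other}).

\section{Algorithm Design}

From now on $G$ satisfies the assumptions of Theorem~\ref{thm:main}. The construction has three parts, whose proofs are collected in Appendix~\ref{sec:proofs}.
\begin{itemize}[leftmargin=*]
    \item \S\ref{sec:rate}: Compute $x^*$, and reduce the problem to finding $K=Nk$ trees with a common root.
    \item \S\ref{sec:pinch}: Given routes among the nodes inserted so far, divert at least $K$ of them through the next compute node, keeping their endpoints.
    \item \S\ref{sec:trees}: Use the diverted routes to add that node to all $K$ trees.
\end{itemize}

The proof in~\cite{zk}, later used in ForestColl~\cite{forestcoll}, rests on the edge splitting theorem of Frank~\cite{frank} and Jackson~\cite{jackson}, on Edmonds' theorem~\cite{edmonds}, and on a strongly polynomial tree packing algorithm~\cite{berczi}. Yang~\cite{yang} recently extended the bound to unequal shards, again by shortcutting the switches and applying Edmonds' theorem. That paper also gives a randomized algorithm, much faster than ours, for the trees without their routes when bandwidths are polynomially bounded and $|V_s|=\cO(N)$. One can avoid Edmonds' theorem by splitting off nodes in turn and then undoing the splittings, as in the tree decompositions of~\cite{bfj,post,bn,bkn}. That method is the closest to ours, but it still needs the splitting theorem.

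The difficulty in these proofs is that each step must protect all later steps. A splitting must preserve the connectivity to every compute node, and a new tree edge must leave room for every unfinished tree. The insertion step of \S\ref{sec:pinch} succeeds \textit{whatever routes the earlier steps chose}. It therefore has nothing to protect, and it involves flows to only one sink.

To our knowledge, that step (Theorem~\ref{thm:pinch}) and its use in place of the splitting theorem are new. Its technique of cutting paths back to initial segments is familiar from Pym's linkage theorem~\cite{pym,dt} and from the rerouting lemma of Conforti, Hassin and Ravi~\cite{chr}. The other ingredients are known, and we prove them for completeness. The common root is taken from~\cite{zk}, and $x^*$ is found by the Newton--Dinkelbach method~\cite{dinkelbach,radzik}. Pinching is the operation in Mader's construction of edge-connected digraphs~\cite{mader}. The tree update of \S\ref{sec:trees} is the usual way of undoing a splitting~\cite{bfj,post,bn}.

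\paragraph{Notation}
Let $D$ be a digraph with $n$ nodes, $m$ edges and integer capacities $c\geq0$. We write $c^-(X)$ and $c^+(X)$ for the capacity entering and leaving $X$. A multiset of paths and cycles \textit{fits} $c$ if it uses each edge $e$ at most $c(e)$ times. For a nonempty node set $A$ and a node $w\notin A$, a \textit{cut} is a set $X$ that contains $w$ and avoids $A$, and $F(A,w;c)$ is the minimum of $c^-(X)$ over all cuts. We use two standard facts.
\begin{enumerate}[label=(F\arabic*)]
    \item\label{f:flow} $F(A,w;c)$ is the largest size of a multiset of $A$-$w$ paths that fits $c$, where each path meets $A$ only in its first node~\cite{ff}. A minimum cut and a largest multiset, with at most $m$ distinct paths, can be found in $\cO(n^3)$ operations~\cite{gt}.
    \item\label{f:union} A union of minimum cuts is a minimum cut. Indeed, for a fixed maximum flow, a cut is minimum exactly when no residual edge enters it, and this property is preserved by unions.
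\end{enumerate}

\subsection{Optimal Rate and Common Root}\label{sec:rate}

\begin{restatable}{proposition}{proprate}\label{prop:rate}
A set $S^*$ attaining $x^*$ can be found with at most $N^2$ maximum flow computations.
\end{restatable}

The choice $k=B^+(S^*)$ is always valid, since then $kb_e/x^*=|S^*\cap V_c|\,b_e$. Fix any valid $k$ and put $K=Nk$. Form $D$ from $G$ by giving link $e$ the capacity $c(e)=kb_e/x^*$, and adding a node $s$ with edges $(s,u)$ and $(u,s)$ of capacity $k$ for all $u\in V_c$. Then $D$ is Eulerian. By the definition of $x^*$, every $X\subseteq V$ that contains a compute node satisfies
\begin{equation}\label{eq:cut}
    c^-(X)=k\,|V_c\cap X|+\frac{k}{x^*}B^+(V-X)\ \geq\ k\,|V_c\cap X|+k\,|V_c-X|=K.
\end{equation}

\subsection{Edge Pinching}\label{sec:pinch}

Here $D$ may be any Eulerian digraph with integer capacities $c$, and $A$ is a nonempty set of nodes. An \textit{$A$-route} is a path or cycle, with at least one edge, that starts and ends in $A$ and has no other node in $A$. An \textit{$A$-routing} is a multiset $\cR$ of $A$-routes that fits $c$ and uses the full capacity of every edge with tail in $A$. Its \textit{logical topology} $H(\cR)$ is the multigraph on $A$ with one edge $(u,t)$ for each route from $u$ to $t$. Loops are allowed. Flow decomposition gives the following.

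\begin{restatable}{proposition}{propextend}\label{prop:extend}
In an Eulerian digraph with integer capacities $c$, every multiset of $A$-routes that fits $c$ extends to an $A$-routing. In any $A$-routing, exactly $c^-(t)$ routes end at each $t\in A$.
\end{restatable}

To \textit{pinch} some edges of a multigraph at a new node $w$ is to replace each of these edges $(u,t)$ by $(u,w)$ and $(w,t)$. The next theorem is the main step of the proof.

\begin{restatable}{theorem}{thmpinch}\label{thm:pinch}
In an Eulerian digraph with integer capacities $c$, let $\cR$ be any $A$-routing and let $w\notin A$. Then there is an $(A+w)$-routing whose logical topology arises from $H(\cR)$ by pinching $F(A,w;c)$ edges at $w$ and possibly adding loops at $w$.
\end{restatable}

Algorithm~\ref{algo:insert} finds this routing. It \textit{trims} the routes from their far ends for as long as the maximum flow to $w$ is unaffected. The routes that can be trimmed away completely are not needed for reaching $w$, and they are kept as they were. The others are diverted through $w$.

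\begin{algorithm}[ht]
    \caption{Insert a Node}\label{algo:insert}
    \DontPrintSemicolon
    \KwIn{An $A$-routing $\cR$ and a node $w\notin A$.}
    $\lambda\leftarrow F(A,w;c)$ and $c'\leftarrow c$.\;
    Give each route of $\cR$ a \textit{stub}, initially the whole route.\;
    \While{\normalfont the last edge $e$ of some nonempty stub satisfies $F(A,w;c'-\mathbf{1}_e)=\lambda$}{
        Remove $e$ from that stub, and decrease $c'(e)$ by $1$.\;
    }
    Let $\cJ$ consist of the routes whose stubs are nonempty.\;
    Let $\cQ$ be a multiset of $\lambda$ paths from $A$ to $w$ that fits $c'$, as in \ref{f:flow}.\;
    \Return{\normalfont an $(A+w)$-routing that extends $\cR-\cJ+\cQ$}
\end{algorithm}

\subsection{Spanning Tree Extension}\label{sec:trees}

\begin{restatable}{proposition}{proptrees}\label{prop:trees}
If a multigraph has $K$ edge-disjoint spanning out-trees rooted at $s$, then so does the multigraph obtained from it by pinching at least $K$ edges at a new node $w$.
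\end{restatable}

The trees are updated by two rules, applied in this order.
\begin{enumerate}[label=(\alph*)]
    \item\label{r:a} If a tree contains pinched edges $(u_1,t_1),\dots,(u_j,t_j)$, number them so that $u_1$ is nearest to the root. Replace them by $(u_1,w)$ and $(w,t_1),\dots,(w,t_j)$.
    \item\label{r:b} Give each remaining tree an unused edge into $w$.
\end{enumerate}

Now start from any $\{s\}$-routing, with $K$ trees that consist of $s$ alone. Alternating Theorem~\ref{thm:pinch} and Proposition~\ref{prop:trees} gives the following.

\begin{restatable}{theorem}{thmpack}\label{thm:pack}
Let $D$ be an Eulerian digraph with integer capacities $c$, let $s$ be a node, and let $Z$ be a set of other nodes. Let $K$ be a positive integer such that $c^-(X)\geq K$ for every set $X$ that meets $Z$ and avoids $s$. Then there is a $(Z+s)$-routing whose logical topology has $K$ edge-disjoint spanning out-trees rooted at $s$.
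\end{restatable}

By (\ref{eq:cut}) this applies with $Z=V_c$. Deleting $s$ from the trees leaves the schedule of Theorem~\ref{thm:main}.

For example, join three compute nodes to one switch by links of bandwidth $1$ in both directions. Then $x^*=1/2$, and we may take $k=1$ and $K=3$. Starting from the three routes $s\to v_i\to s$, one execution goes as follows and ends with ring allgather. Each tree here is a path and is listed by its nodes.
\begin{center}
\begin{tabular}{c|l|lll}
    Inserted node & Pinched edges & Tree 1 & Tree 2 & Tree 3\\\hline
    $v_1$ & $(s,s),\ (s,s),\ (s,s)$ & $s\,v_1$ & $s\,v_1$ & $s\,v_1$\\
    $v_2$ & $(s,v_1),\ (v_1,s),\ (v_1,s)$ & $s\,v_2\,v_1$ & $s\,v_1\,v_2$ & $s\,v_1\,v_2$\\
    $v_3$ & $(v_2,v_1),\ (s,v_1),\ (v_2,s)$ & $s\,v_2\,v_3\,v_1$ & $s\,v_3\,v_1\,v_2$ & $s\,v_1\,v_2\,v_3$
\end{tabular}
\end{center}

\section{Runtime Analysis}\label{sec:runtime}

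The construction becomes strongly polynomial when identical routes and identical trees are handled together. We have not tried to optimize the bound. The digraph $D$ has $n=|V|+1$ nodes and $m=\cO(|E|)$ edges, and there are $N$ insertions.

\paragraph{Edge Pinching}
Store each distinct route with its multiplicity. The multiset $\cQ$ has at most $m$ distinct paths, and the proof of Proposition~\ref{prop:extend} adds at most $m$ distinct routes. So there are $\cO(Nm)$ distinct routes at all times.

To trim, take each distinct route once and scan its edges from last to first. Suppose that $\mu$ of its stubs currently end with the edge $e$, and compute $\lambda'=F(A,w;c'-\mu\mathbf{1}_e)$. Cuts that $e$ does not enter are unaffected, and all other cuts lose one unit per trim. Hence exactly $\mu-(\lambda-\lambda')$ of these stubs can be trimmed, and we trim them at once. Since $c'$ only decreases, a trim that is forbidden stays forbidden, so this single pass completes the loop of Algorithm~\ref{algo:insert}. An insertion thus costs $\cO(Nmn)$ maximum flows.

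\paragraph{Spanning Tree Extension}
Parallel logical edges are interchangeable, so a tree can be stored as a set of node pairs. Number the trees $1,\dots,K$, and store them as \textit{runs} of consecutive identical trees. At first there is one run. During an insertion, let the pinched copies of $(u,t)$ belong to the lowest-numbered trees that use $(u,t)$. This divides at most one run for each pair $(u,t)$, and rule~\ref{r:a} can then be applied to whole runs. For rule~\ref{r:b}, sort the unused edges into $w$ by tail and hand them out in tree order. This divides at most one run for each tail. Each insertion therefore adds $\cO(N^2)$ runs.

After the last insertion, hand out the routes from $u$ to $t$ to the trees that use $(u,t)$, again in tree order and with identical routes consecutive. This divides at most one run for each distinct route. The output consists of $\cO(N^3+Nm)$ routed trees with multiplicities.

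\paragraph{Total}
The $\cO(N^2mn)$ maximum flows used for trimming dominate the rest of the work, including Proposition~\ref{prop:rate}. The total is $\cO(N^2|V|^4|E|)$ arithmetic operations. All capacities and multiplicities in the insertions are integers no larger than the total capacity of $D$, and each trial rate in Proposition~\ref{prop:rate} has the form $B^+(S)/|S\cap V_c|$. So all numbers have polynomial length, and the algorithm is strongly polynomial. In particular, the factor logarithmic in the bandwidths that comes with the binary search of~\cite{zk} does not appear.

\appendix

\section{Reduce-Scatter and Broadcast}\label{sec:other}

Both reductions below are as in~\cite{zk}, and $G$ is as in Theorem~\ref{thm:main}.

Since $G$ is Eulerian, the bandwidth entering any set $S$ equals $B^+(S)$. In reduce-scatter, if $S$ misses a compute node, then each of the $|S\cap V_c|$ reduced shards wanted in $S$ depends on data outside $S$. So the bound (\ref{eq:bound}) holds again. The transpose of $G$ has the same $x^*$. Applying Theorem~\ref{thm:main} to it and reversing every routed tree gives a reduce-scatter schedule that meets the bound and reduces only at compute nodes.

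For a broadcast of $M$ data from $r\in V_c$, let $K$ be the minimum of $B^+(S)$ over the sets $S$ that contain $r$ and miss a compute node. The runtime is at least $M/K$. Theorem~\ref{thm:pack} with $D=G$, $c=b$, $s=r$ and $Z=V_c-r$ gives $K$ routed trees that attain this, and \S\ref{sec:runtime} applies in the same way.

\section{Proofs}\label{sec:proofs}

\proprate*
\begin{proof}
Write $\nu(S)=|S\cap V_c|$ and $g_x(S)=B^+(S)-x\nu(S)$. Join a new source to every compute node by an edge of capacity $x$. The capacity entering $V-S$ is then $g_x(S)+xN$. So $N$ maximum flows, one to each compute node, minimize $g_x$ over the sets $S\not\supseteq V_c$.

Start with $S_0=V-v$ for some $v\in V_c$. Given $S_i$, put $x_i=B^+(S_i)/\nu(S_i)$ and let $S_{i+1}$ minimize $g_{x_i}$. If the minimum is nonnegative, then $x_i=x^*$ and we return $S_i$. Otherwise $g_{x_i}(S_{i+1})<0=g_{x_i}(S_i)$, so $\nu(S_{i+1})\geq1$ and $x_{i+1}<x_i$. If also $i\geq1$, then $S_i$ minimizes $g_{x_{i-1}}$, and hence
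\[
    (x_{i-1}-x_i)\,\nu(S_{i+1})=g_{x_i}(S_{i+1})-g_{x_{i-1}}(S_{i+1})<g_{x_i}(S_i)-g_{x_{i-1}}(S_i)=(x_{i-1}-x_i)\,\nu(S_i).
\]
Thus $N>\nu(S_1)>\nu(S_2)>\cdots\geq 1$ until we stop, and there are at most $N$ minimizations.
\end{proof}

\propextend*
\begin{proof}
The leftover capacity is balanced at every node outside $A$. While some edge with tail in $A$ has capacity left, start with that edge and walk along leftover capacity until the walk reaches $A$ or repeats a node outside $A$. In the first case, add the resulting route. In the second case, discard the resulting cycle, which avoids $A$, from the leftover capacity. In both cases use the largest possible multiplicity. Each step preserves the balance and exhausts an edge, so we have an $A$-routing after at most $m$ steps.

An $A$-routing has $\sum_{t\in A}c^+(t)=\sum_{t\in A}c^-(t)$ routes. At most $c^-(t)$ of them end at $t$, so exactly that many do.
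\end{proof}

\thmpinch*
\begin{proof}
Run Algorithm~\ref{algo:insert}. Throughout the loop, the stubs fit $c'$ and $F(A,w;c')=\lambda$. Let $c'$ now denote the final capacities, and let $X$ be the union of all minimum cuts for $c'$. The last edge of a nonempty stub cannot be trimmed, so it enters some minimum cut. Every nonempty stub therefore starts outside $X$ and ends inside $X$. By \ref{f:union},
\[
    |\cJ|\leq (c')^-(X)=\lambda=|\cQ|.
\]
Only the first edge of a route has its tail in $A$, and $\cR$ uses such edges to capacity. So the capacity that $c'$ has left out of a node $u\in A$ equals the number of routes of $\cJ$ that start at $u$. At most this many paths of $\cQ$ start at $u$. Since $|\cJ|\leq|\cQ|$, equality holds at every $u$. Thus $|\cJ|=\lambda$, and \textit{$\cQ$ has the same starting nodes as $\cJ$}, counted with multiplicity.

The multiset $\cR-\cJ+\cQ$ fits $c$, because $\cQ$ fits $c'$ and $\cR-\cJ$ fits $c-c'$. No route of $\cR-\cJ$ visits $w$, as its initial segment and $\cQ$ would then give $\lambda+1$ paths from $A$ to $w$. So this multiset consists of $(A+w)$-routes, and Proposition~\ref{prop:extend} extends it to an $(A+w)$-routing.

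The edges with tail in $A$ are already full, so all the added routes start at $w$. Both the old and the new routing have exactly $c^-(t)$ routes ending at each $t\in A$. Hence, apart from cycles through $w$, \textit{the added routes have the same end nodes as $\cJ$}, counted with multiplicity. The new logical topology is therefore $H(\cR)$ with the $\lambda$ edges of $\cJ$ pinched at $w$, together with any loops at $w$.
\end{proof}

\proptrees*
\begin{proof}
After rule~\ref{r:a}, every node other than $s$ has exactly one entering edge in the tree. The old tree path from $s$ to $u_1$ has no pinched edge, so $u_1$, $w$ and all the $t_i$ are reachable from $s$. Any other node is reached along its old tree path, starting from the last $t_i$ on that path, or from $s$ if there is none. So the result is a spanning out-tree. It uses only its own old edges and their halves, so these trees remain edge-disjoint.

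Each of them uses exactly one edge into $w$. There are at least $K$ such edges, so one remains for every other tree. That tree spans all the old nodes, so rule~\ref{r:b} attaches $w$ to it as a leaf.
\end{proof}

\thmpack*
\begin{proof}
Use induction on $|Z|$. If $Z$ is empty, take any $\{s\}$-routing from Proposition~\ref{prop:extend} and $K$ trees without edges. Otherwise pick any $w\in Z$, put $A=Z-w+s$, and take the $A$-routing and trees given by induction. The hypothesis gives $F(A,w;c)\geq K$. Now apply Theorem~\ref{thm:pinch} and then Proposition~\ref{prop:trees}.
\end{proof}

\thmmain*
\begin{proof}
Build $D$ as in \S\ref{sec:rate}. By (\ref{eq:cut}), Theorem~\ref{thm:pack} applies with $Z=V_c$ and $K=Nk$. In a $(V_c+s)$-routing, the routes that start at $s$ are the single edges $(s,u)$, with $k$ copies for each $u\in V_c$. Each of the $K$ trees needs one of these $K$ routes, and so contains exactly one. Deleting $s$ leaves $k$ out-trees on $V_c$ rooted at each compute node. Their edges are routes whose inner nodes lie outside $V_c+s$ and are thus switches. So these are routed trees.

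The routes fit $c$, so link $e$ carries at most $c(e)\cdot M/(Nk)=b_e\cdot M/(Nx^*)$ data. The runtime therefore meets (\ref{eq:bound}). Proposition~\ref{prop:rate} supplies $x^*$ and the valid choice $k=B^+(S^*)$, and \S\ref{sec:runtime} gives the time bound.
\end{proof}

\end{document}
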